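# A Short Proof that Bounded Counterexamples Can Help Iterative Learners More than Arbitrary Ones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain and Kinber proved that some class of languages is iteratively learnable from positive data and bounded negative counterexamples, but not from positive data and arbitrary negative counterexamples, even if finitely many errors are allowed. Their proof nests two stage constructions, each based on the recursion theorem. We give a short proof using an explicit class built from any nonrecursive r.e. set. The negative part is one locking sequence argument, applied twice, and it covers least counterexamples directly. The positive part is a learner with four rules.

## 1 Introduction

In the model of E. M. Gold [Gol67], a learner reads a list of all the elements of a language and must eventually settle on a grammar for it. R. Wiehagen [Wie76] (see also [LZ96]) considered *iterative* learners, which retain nothing from the past except their current conjecture. D. Angluin [Ang88] studied learners that put questions to a teacher, among them *subset queries*. S. Jain and E. Kinber [JK04] added such a teacher to Gold's model: a conjecture that goes beyond the target language is answered by a *negative counterexample*.

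In [JK07], Jain and Kinber studied iterative learners with this teacher. The counterexamples may be arbitrary (**NCIt**), least (**LNCIt**), or bounded by the largest positive example read so far (**BNCIt**). The bounded teacher looks the weakest, but its silence reveals something about data that the learner has forgotten. The result singled out in the abstract of [JK07], Theorem 15 there, is that

$$\mathbf{BNCIt}-\mathbf{NCIt}^*\neq\emptyset,$$

where the star permits finitely many errors in the final conjecture.

The only earlier proof known to us is the one in [JK07]. It uses Kleene's recursion theorem to build a self-describing language in stages. Each stage dovetails a search for a mind change with a search for a counterexample, since the teacher's answers have to be approximated effectively. To handle errors, a second such construction is run on top of the first, and its details are omitted. The **BNCIt**-learner has five phases.

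Our proof fixes the languages in advance. We can therefore reason about the teacher's true answers, and we need no stages, no approximations and no recursion theorem. Apart from the s-m-n theorem and padding, we use only the existence of a nonrecursive r.e. set.

Several ideas are borrowed. From [JK07] we keep the plan of making the learner forget an element whose importance is announced later, and the device of bounding the past data by conjecturing a singleton above the current datum. Locking sequences are due to L. Blum and M. Blum [BB75]. Our use of them adapts the classical proof that $\{K\cup\{x\}\mid x\in N\}$ has no computable learner when $K$ is r.e. and nonrecursive (see [OSW86], and [JK04] for the same class with counterexamples). Our contribution is a class to which this argument applies twice, and which can be learned by a countdown.

Section 2 contains the definitions, and Section 3 the proof. Section 4 shows that the same class also separates Gold's model from $\mathbf{NCIt}^*$.

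## 2 Preliminaries

### 2.1 Notation

We write $N=\{0,1,2,\ldots\}$ and put $\max(\emptyset)=0$. $W_p$ is the r.e. language with grammar $p$ in a fixed acceptable numbering [Rog67]. $L=^*L'$ means that $L$ and $L'$ differ in finitely many elements. A downward arrow indicates that a computation halts.

Fix a computable bijection $\langle\cdot,\cdot\rangle:N\times N\to N$ that is increasing in each argument. Thus $\langle i,k\rangle\ge i$ and $\langle i,k\rangle\ge k$. Put $\mathrm{cyl}_i=\{\langle i,k\rangle\mid k\in N\}$.

Throughout, $K$ is a nonrecursive r.e. set with $0\notin K$.

### 2.2 Models of Learning

A *text* for $L$ is an infinite sequence $T$ over $L\cup\{\#\}$ in which every element of $L$ occurs. The symbol $\#$ is a pause. We write $T[n]$ for $T(0)\ldots T(n-1)$, $\mathrm{content}(\sigma)$ for the set of numbers occurring in $\sigma$, and $\diamond$ for concatenation.

**Definition 1** [Gol67] A class $\mathcal L$ is in **TxtEx** iff there is a computable map $\mathbf M$ from finite sequences to grammars such that, for every $L\in\mathcal L$ and every text $T$ for $L$, the sequence $\mathbf M(T[n])$ converges to a grammar for $L$.

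**Definition 2** [JK07] An *iterative learner* consists of an initial grammar $p_0$ and a partial recursive function $\mathbf M$. On a text $T$ for $L$ it makes the conjectures

$$p_{n+1}=\mathbf M(p_n,T(n),y_n),$$

where $y_n$ is the teacher's *answer* to $p_n$. This answer is

(a) for **NCIt**, any element of $W_{p_n}-L$;

(b) for **LNCIt**, the least element of $W_{p_n}-L$;

(c) for **BNCIt**, any element of $W_{p_n}-L$ that is at most $\max(\mathrm{content}(T[n]))$.

In each case, $y_n=\#$ iff no such element exists. Answers other than $\#$ are called *counterexamples*.

The learner *identifies* $L$ iff, for every text for $L$ and all permitted answers, every $p_n$ is defined and the sequence converges to some $p$ with $W_p=L$. Each of the three criteria consists of the classes all of whose members are identified by a single learner. The starred criteria require only $W_p=^*L$.

Since an arbitrary teacher may always choose the least counterexample, $\mathbf{NCIt}^*\subseteq\mathbf{LNCIt}^*$.

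## 3 Relationship Between Bounded and Arbitrary Counterexamples

**Theorem 3** $\mathbf{BNCIt}-\mathbf{LNCIt}^*\neq\emptyset$. *In particular,* $\mathbf{BNCIt}-\mathbf{NCIt}^*\neq\emptyset$.

The separating class is defined in the next lemma. Intuitively, every language in it contains a common part $A$. An additional element $\langle 0,i\rangle$ points to $\mathrm{cyl}_i$, and an element $\langle i,j\rangle$ found there says that all of $\mathrm{cyl}_j$ is present.

A learner that has settled on a conjecture ignores the elements of $A$. As $K$ is nonrecursive, it must also ignore whole cylinders outside $A$. We use this once to hide $\langle i,j\rangle$, and once more to hide $\mathrm{cyl}_j$.

**Lemma 4** *Let*

$$A=\bigcup_{k\in K}\mathrm{cyl}_k,\qquad A_{i,0}=A\cup\{\langle 0,i\rangle\},\qquad A_{i,j}=A_{i,0}\cup\{\langle i,j\rangle\}\cup\mathrm{cyl}_j\quad(j>0),$$

*and let*

$$\mathcal L=\{A\}\cup\{A_{i,j}\mid i,j\in N,\ i\notin K,\ i>0,\ j\neq i\}.$$

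*Then* $\mathcal L\notin\mathbf{LNCIt}^*$.

PROOF. Assume that $\mathbf M$ $\mathbf{LNCIt}^*$-identifies $\mathcal L$. Let $c_L(p)$ be the least element of $W_p-L$, or $\#$ if there is none. Clearly,

$$\text{if } L\subseteq L' \text{ and } c_L(p)\notin L'-L,\text{ then } c_{L'}(p)=c_L(p).\tag{1}$$

For $L\in\mathcal L$ and a finite sequence $\sigma$ with $\mathrm{content}(\sigma)\subseteq L$, the *$L$-run on $\sigma$* is the list of conjectures $p_0,\ldots,p_{|\sigma|}$ that $\mathbf M$ makes on $\sigma$ when answered by $c_L$. All of them are defined, because $\sigma$ extends to a text for $L$.

**Claim.** *For such $L$ and $\sigma$, there are a finite extension $\tau$ of $\sigma$ with $\mathrm{content}(\tau)\subseteq L$ and infinitely many $j\notin K$ with the following properties, where $p$ is the last conjecture of the $L$-run on $\tau$.*

*(a) $W_p=^*L$.*

*(b) For every $x\in L\cup\mathrm{cyl}_j$, the value $\mathbf M(p,x,c_L(p))$ is either $p$ or undefined.*

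*(c) $j$ exceeds every counterexample $c_L(r)$ with $r$ in the $L$-run on $\tau$.*

To prove the claim, extend $\sigma$ to a text for $L$ in which every element of $L$ occurs infinitely often. On this text $\mathbf M$ converges to some $p$ satisfying (a). Let $\tau$ be a prefix of the text, extending $\sigma$, from which on the conjecture is always $p$. Put $y=c_L(p)$. Every $x\in L$ occurs after $\tau$, so $\mathbf M(p,x,y)=p$ for all $x\in L$. As $A\subseteq L$, the r.e. set

$$V=\{j\mid(\exists x\in\mathrm{cyl}_j)\,[\mathbf M(p,x,y){\downarrow}\neq p]\}$$

is disjoint from $K$. Infinitely many $j$ lie outside $K\cup V$, since otherwise the complement of $K$ would be a finite variant of $V$, and hence r.e. All these $j$ satisfy (b), and all but finitely many satisfy (c). This proves the claim.

Apply the claim to $A$ and the empty sequence, obtaining a sequence $\sigma$, its last conjecture $p$, and a number $i>0$ outside $K$. Then $B=A_{i,0}$ is in $\mathcal L$. Apply the claim to $B$ and $\sigma$, obtaining a sequence $\sigma\diamond\rho$, its last conjecture $q$, and a number $j>i$ outside $K$. Then $C=A_{i,j}$ is in $\mathcal L$.

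We have $A\subseteq B\subseteq C$. The only element of $B-A$ is at least $i$, and all elements of $C-B$ are at least $j$. Thus (1) and (c) give the following.

(i) $c_B$ agrees with $c_A$ along the $A$-run on $\sigma$. Hence the $B$-run on $\sigma$ also ends in $p$, and $c_B(p)=c_A(p)$.

(ii) $c_C$ agrees with $c_B$ along the $B$-run on $\sigma\diamond\rho$. In particular, $c_C(p)=c_A(p)$ and $c_C(q)=c_B(q)$.

Let $T$ be a text without pauses for $B\cup\mathrm{cyl}_j$, and run $\mathbf M$ on the following text for $C$:

$$\sigma\diamond\langle i,j\rangle\diamond\rho\diamond T.$$

Every step is defined, because $C\in\mathcal L$. By (i) and (ii), $\sigma$ takes $\mathbf M$ to $p$. By (ii) and the first instance of (b), the datum $\langle i,j\rangle\in\mathrm{cyl}_i$ leaves it at $p$. By (ii), $\rho$ then takes it to $q$. By (ii) and the second instance of (b), it stays at $q$ throughout $T$.

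So $C=^*W_q=^*B$. But $C-B$ contains the infinite set $\mathrm{cyl}_j$, since $j\notin K$ and $j>0$. This is a contradiction. ∎

It remains to learn $\mathcal L$ from bounded counterexamples.

PROOF (of Theorem 3). The learner has the following states, for $i,k\in N$.

| State | Conjectured language |
|---|---|
| $\mathrm{start}$ (initial state) | $A$ |
| $\mathrm{up}(i,k)$ | $\{\langle i,k\rangle\}$ |
| $\mathrm{down}(i,k)$ | $A_{i,k}$ |

These languages are uniformly r.e. By the s-m-n theorem and padding, grammars can be assigned to the states by a one-one recursive map, so the state can be recovered from the conjecture.

On datum $x$ and answer $y$, the learner uses the first applicable rule below. If no move is prescribed, it keeps its state.

1. In $\mathrm{start}$: if $x=\langle 0,i\rangle$, go to $\mathrm{up}(i,0)$.
2. In $\mathrm{up}(i,k)$ or $\mathrm{down}(i,k)$: if $x=\langle i,m\rangle$, go to $\mathrm{down}(i,m)$.
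3. In $\mathrm{up}(i,k)$: if $y=\#$, go to $\mathrm{down}(i,k)$. Otherwise, if $x\neq\#$, go to $\mathrm{up}(i,x+1)$.
4. In $\mathrm{down}(i,k)$: if $y\neq\#$ and $k>0$, go to $\mathrm{down}(i,k-1)$.

On a text for $A$ the learner stays in $\mathrm{start}$, which is correct. Now let the target be $L=A_{i,j}\in\mathcal L$. Then $L$ is infinite, and

$$L\cap\mathrm{cyl}_0=\{\langle 0,i\rangle\},\qquad L\cap\mathrm{cyl}_i=\begin{cases}\{\langle i,j\rangle\},&\text{if } j>0;\\ \emptyset,&\text{if } j=0.\end{cases}$$

The state $\mathrm{down}(i,j)$ has a correct conjecture. It is never left, since it receives no counterexample and Rule 2 can only lead back to it. So it suffices to show that this state is reached.

The learner enters $\mathrm{up}(i,0)$ when it first reads $\langle 0,i\rangle$. If Rule 2 ever applies, we are done, so assume that it never does. Then, if $j>0$, the element $\langle i,j\rangle$ was read while the learner was still in $\mathrm{start}$.

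*Some state $\mathrm{up}(i,k)$ receives the answer $\#$.* Otherwise the learner remains in up-states forever. As $L$ is infinite, it at some point reads a number $x$ larger than all earlier data and moves to $\mathrm{up}(i,x+1)$. Since $\langle i,x+1\rangle>x$, the next answer is $\#$, a contradiction.

*For this $k$ we have $k\ge j$.* If $k<j$, then $\langle i,k\rangle$ lies outside $L$ and is smaller than the datum $\langle i,j\rangle$, which has already been read. The teacher would therefore have returned it as a counterexample.

Thus the learner enters $\mathrm{down}(i,k)$ with $k\ge j$. As long as $k>j$, its conjecture contains $\langle i,k\rangle\notin L$. The data are unbounded, so a counterexample eventually arrives and Rule 4 lowers $k$ by one. Hence the learner reaches $\mathrm{down}(i,j)$.

So $\mathcal L\in\mathbf{BNCIt}$, and the theorem follows from Lemma 4. ∎

## 4 Comparison With Learning from Positive Data

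The same class gives Theorem 21 of [JK07], which states that $\mathbf{TxtEx}-\mathbf{NCIt}^*\neq\emptyset$.

**Corollary 5** $(\mathbf{TxtEx}\cap\mathbf{BNCIt})-\mathbf{LNCIt}^*\neq\emptyset$.

PROOF. We need only show that $\mathcal L\in\mathbf{TxtEx}$. On input $\sigma$, conjecture $A$ if no element of $\mathrm{cyl}_0$ occurs in $\sigma$. Otherwise let $\langle 0,i\rangle$ be the first such element, and conjecture $A_{i,j}$ for $j=\max(\{k\mid\langle i,k\rangle\in\mathrm{content}(\sigma)\})$. Use the grammars fixed in the proof of Theorem 3. By the intersections displayed in that proof, this learner converges to a correct grammar on every text for a member of $\mathcal L$. ∎

## 5 Conclusion

The separation comes down to two observations. An iterative learner that ignores all of $A$ must ignore further whole cylinders. A bounded teacher, by staying silent once, confines what was forgotten to a finite range, which the learner can then search. Our learner never uses the value of a counterexample, so yes/no answers are enough for it.

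Some appeal to noncomputability cannot be avoided: all indexed families of recursive languages are in **NCIt**, and a noncomputable **NCIt**-learner identifies all r.e. languages [JK07, Theorems 31 and 33]. In our proof this appeal is the single fact that the complement of $K$ is not r.e.

## References

[Ang88] D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

[BB75] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

[Gol67] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[JK04] S. Jain and E. Kinber. Learning languages from positive data and negative counterexamples. In *Algorithmic Learning Theory, ALT 2004*, volume 3244 of *Lecture Notes in Artificial Intelligence*, pages 54–68. Springer-Verlag, 2004.

[JK07] S. Jain and E. Kinber. Iterative learning from positive data and negative counterexamples. *Information and Computation*, 205:1777–1805, 2007.

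[LZ96] S. Lange and T. Zeugmann. Incremental learning from positive data. *Journal of Computer and System Sciences*, 53:88–103, 1996.

[OSW86] D. Osherson, M. Stob and S. Weinstein. *Systems that Learn: An Introduction to Learning Theory for Cognitive and Computer Scientists.* MIT Press, 1986.

[Rog67] H. Rogers. *Theory of Recursive Functions and Effective Computability.* McGraw-Hill, 1967.

[Wie76] R. Wiehagen. Limes-Erkennung rekursiver Funktionen durch spezielle Strategien. *Elektronische Informationsverarbeitung und Kybernetik*, 12:93–99, 1976.
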